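# Square-Root Privacy Loss for ADMM-Based Distributed Algorithms under Pure Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

The penalty perturbation method of Zhang, Khalili and Liu (2018) makes every message of a decentralized ADMM purely differentially private. Its privacy loss is a sum over the $T$ iterations, and we show that this is unavoidable for its independent noise. We keep the updates and the noise covariance, and make each node's noise depend on a secret random matrix. Under the original assumptions, the factor $T$ in the noise term of the bound then drops to $\sqrt{T+T^2/(d+1)}$, where $d$ is the dimension. For $T\le d+1$ this is optimal up to an absolute constant. A second perturbation, for records rounded to a grid and sufficiently large penalties, makes the entire bound grow as $\sqrt T$ also when $T\gg d$. This includes the curvature term caused by exact local minimization. With at least $d/\beta$ records per node, where $\beta$ is the total privacy loss, its excess risk is within one logarithmic factor of optimal on every connected network.

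## 1. Introduction

Parties that cannot pool their data can still train a common classifier by exchanging intermediate models with their neighbors. The alternating direction method of multipliers (ADMM) is a standard way to organize this exchange. Every model sent is computed from private records, so a privacy guarantee has to cover the whole sequence of messages.

Zhang and Zhu (2017) bounded the differential privacy loss of one ADMM iteration. Zhang, Khalili and Liu (2018), hereafter ZKL, introduced penalty perturbation (PP) and bounded the loss of a complete run by a sum with one term per iteration. Recycled ADMM (Zhang et al., 2020) uses the data in alternate iterations, which halves the number of terms. Gaussian versions of ADMM (Huang et al., 2020; Ding et al., 2020) have square-root growth, but give only $(\varepsilon,\delta)$-privacy with $\delta>0$. The optimal federated algorithms of Lowy and Razaviyayn (2023) and Gao et al. (2024) also need $\delta>0$. Lin et al. (2025) remove $\delta$ by randomizing a finished output, which does not protect messages already sent.

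In this study we obtain square-root growth with $\delta=0$ for the full transcript. Our first main result changes only the joint law of the noise across iterations. It holds for real-valued records and arbitrary penalties, has no logarithmic factor, and implies the privacy theorem of ZKL as a special case. Our second main result treats runs much longer than the dimension, by secretly reweighting the local dataset with a small probability. We also prove an accuracy bound that depends only on second moments of the noise, and lower bounds that limit further improvement.

Section 2 describes the setting and the earlier bound. Section 3 analyzes convergence under noise, and Section 4 presents the private algorithms. Section 5 compares the bounds numerically, Section 6 discusses them, and Section 7 concludes. Proofs are in the appendices.

## 2. Preliminaries

### 2.1 Problem formulation

A connected undirected graph has $N\ge2$ nodes. Node $i$ has neighbor set $\mathscr V_i$, degree $V_i$, and $B_i$ records $(x_i^n,y_i^n)\in\mathbb R^d\times\{-1,1\}$ with $\|x_i^n\|\le1$. Norms are Euclidean for vectors and Frobenius for matrices. We identify a record with $z_i^n=y_i^nx_i^n$. The nodes want to minimize

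$$F(f)=\sum_{i=1}^N\ell_i(f)+\rho R(f),\qquad \ell_i(f)=\frac C{B_i}\sum_{n=1}^{B_i}\mathscr L(f^Tz_i^n),\tag{1}$$

where $C,\rho>0$. Let $f^*$ be the minimizer and $F^*=F(f^*)$.

***Assumption 1:*** $\mathscr L$ is twice differentiable, with $|\mathscr L'|\le1$ and $0\le\mathscr L''\le c_1$.

***Assumption 2:*** $R$ is 1-strongly convex and has a continuous Hessian.

These are Assumptions 4 and 5 of ZKL, except that $\mathscr L''$ may vanish. They are in force throughout.

### 2.2 Perturbed M-ADMM

The modified ADMM (M-ADMM) of ZKL starts from data-independent $f_i(0)$ and $\lambda_i(0)=0$. For $t=1,\dots,T$, node $i$ computes and broadcasts

$$\begin{aligned}f_i(t)=\arg\min_f\Big\{&\ell_i(f)+\frac\rho NR(f)+2\lambda_i(t-1)^Tf\\&+\eta_i(t)\sum_{j\in\mathscr V_i}\Big\|f+\epsilon_i(t)-\frac{f_i(t-1)+f_j(t-1)}2\Big\|^2\Big\},\end{aligned}\tag{2}$$

and then sets

$$\lambda_i(t)=\lambda_i(t-1)+\frac\theta2\sum_{j\in\mathscr V_i}\big(f_i(t)-f_j(t)\big).\tag{3}$$

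Here $\epsilon_i(t)$ is noise, $\eta_i(t)>0$ is a penalty and $\theta>0$ is the dual step size. All parameter schedules are fixed independently of the data and may be public.

We call (2) the *exact* update. The *linearized* update, as in Ling et al. (2015), replaces $\ell_i(f)$ by $\nabla\ell_i(f_i(t-1))^Tf$.

### 2.3 Differential privacy

The *transcript* is the collection of all broadcasts.

**Definition 2.1** (Dwork et al., 2006; ZKL). An algorithm is $\beta$-differentially private if replacing one record at one node changes the probability of every measurable set of transcripts by a factor of at most $e^\beta$.

### 2.4 Private ADMM proposed in ZKL

PP draws the $\epsilon_i(t)$ independently, with densities proportional to $\exp(-\alpha_i(t)\|\epsilon\|)$. Their covariance is $(d+1)\alpha_i(t)^{-2}I$. Put

$$s_i(t)=\frac C{\eta_i(t)V_iB_i}.$$

Theorem 4.1 of ZKL states that, if $\eta_i(t)\ge\theta$ and $2c_1<\frac{B_i}C(\frac\rho N+2\theta V_i)$, then PP is $\beta$-differentially private for

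$$\beta\ge\max_i\sum_{t=1}^Ts_i(t)\big(\alpha_i(t)+1.4c_1\big).\tag{4}$$

We call the part containing $\alpha_i(t)$ the *noise term* and the part containing $c_1$ the *curvature term*. A better analysis of PP cannot remove the sum.

**Proposition 2.1.** *If PP with the logistic loss is $\beta$-differentially private, then $\beta\ge\frac12\max_i\sum_ts_i(t)\alpha_i(t)$.*

## 3. Convergence of Perturbed M-ADMM

Since we will change the law of the noise, we first give an accuracy guarantee that uses only its second moments.

Let $\xi_i(t)=2\eta_i(t)V_i\epsilon_i(t)$ and $V=\sum_iV_i$. Let $\chi$ be the smallest nonzero eigenvalue of the graph Laplacian. Node $i$ outputs $\hat f_i$, the projection of $\frac1T\sum_{t=1}^Tf_i(t)$ onto the ball $\|f\|\le NC/\rho$.

***Assumption 3:*** The iterates are adapted to a filtration $(\mathcal F_t)$. Given $\mathcal F_{t-1}$, the vectors $\xi_1(t),\dots,\xi_N(t)$ are independent and centered. Moreover, $\sum_i\mathbb E\|\xi_i(t)\|^2\le v\sqrt{tT}$.

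**Theorem 3.1.** *Let $R(f)=\frac12\|f\|^2$, $f_i(0)=0$ and $T\ge2$. Let $\eta_i(t)=\eta_0+\kappa t$, with $\kappa=\rho/(4V)$ and $\eta_0\ge2\theta+\rho/(2\chi)$. Under Assumption 3, for exact or linearized updates and every node $i$,*

$$\mathbb EF(\hat f_i)-F^*\le\frac{4v}\rho+O\Big(\sqrt{\frac{\ln T}T}\Big).$$

*The hidden constant depends only on the graph, $C$, $\rho$, $\eta_0$ and $v$.*

The leading term involves neither the graph nor $c_1$. The noise variance may also grow in proportion to $T$, which is the scaling that a square-root privacy bound requires.

## 4. Private M-ADMM with Dependent Perturbations

### 4.1 Wishart penalty perturbation

Each node partitions $\{1,\dots,T\}$ into blocks. A single block is allowed. For a block $I$, put

$$\omega_I=\sqrt{1+\frac{|I|}{d+1}}\quad\text{if }|I|\ge2,\qquad\omega_I=1\quad\text{if }|I|=1.$$

> **Algorithm 1: Wishart penalty perturbation (node $i$)**
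>
> **Parameter:** a data-independent partition $\mathcal P_i$ of $\{1,\dots,T\}$.
>
> 1. For each $I\in\mathcal P_i$ with $|I|\ge2$, draw a secret $d\times(d+|I|+1)$ matrix $G_I$ with independent standard normal entries.
> 2. For $t$ in such a block, draw a fresh standard normal vector $g(t)$ and set $\epsilon_i(t)=G_Ig(t)/(\omega_I\alpha_i(t))$. For a block $\{t\}$, draw $\epsilon_i(t)$ as in PP.
> 3. Update by (2) and (3).

All draws are independent. Each $\epsilon_i(t)$ has covariance $(d+1)\alpha_i(t)^{-2}I$, exactly as in PP. Given the matrices, the noise vectors are independent and centered. Theorem 3.1 therefore gives the same guarantee for Algorithm 1 as for PP with the same parameters.

The privacy gain comes from the following property.

**Lemma 4.1.** *Let $r=d+n+1$, and let $G\in\mathbb R^{d\times r}$ and $G'\in\mathbb R^{r\times n}$ have independent standard normal entries. Then $GG'$ has a positive density $q$ such that*

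$$q(E+uy^T)\ge e^{-\|u\|\|y\|}q(E)\qquad\text{for all }E\in\mathbb R^{d\times n},\ u\in\mathbb R^d,\ y\in\mathbb R^n.$$

**Theorem 4.1.** *For any positive penalties and any $\theta>0$, Algorithm 1 is $\beta$-differentially private for*

$$\beta\ge\max_i\Big\{\sum_{I\in\mathcal P_i}\omega_I\Big(\sum_{t\in I}s_i(t)^2\alpha_i(t)^2\Big)^{1/2}+\frac{c_1}2\sum_{t=1}^Ts_i(t)\Big\}.\tag{5}$$

*For linearized updates the term containing $c_1$ is absent. Furthermore, with $x=(s_i(t)\alpha_i(t))_{t\le T}$, the partition can be chosen so that the noise term of node $i$ is at most*

$$\sqrt2\Big(\|x\|_2+\frac{\|x\|_1}{\sqrt{d+1}}\Big).\tag{6}$$

The noise term of (4) is $\|x\|_1$. With singleton blocks, Algorithm 1 is PP and (5) implies (4). With one block and constant parameters, the factor $T$ in the noise term becomes $\sqrt{T+T^2/(d+1)}$.

### 4.2 Decoy penalty perturbation

Bound (5) still has two parts that are linear in $T$: the curvature term, and the noise term when $T\gg d$. Our second method makes both grow as $\sqrt T$.

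Fix $\gamma,p\in(0,1)$. Let $\mathcal Z$ be the set of points of $(\gamma/\sqrt d)\mathbb Z^d$ in the unit ball. Rounding each coordinate of a record toward zero maps it into $\mathcal Z$ and moves it by at most $\gamma$. Let $e_z$, $z\in\mathcal Z$, be the standard basis of $\mathbb R^{\mathcal Z}$. For $w\in\mathbb R^{\mathcal Z}$, define

$$\ell^w(f)=C\sum_zw_z\mathscr L(f^Tz).$$

Finally, put $H=1+3d\ln(7/\gamma)+\ln(1/p)$.

> **Algorithm 2: Decoy penalty perturbation (node $i$)**
>
> **Parameters:** $\beta\in(0,2H]$, $m_i=2H/(\beta B_i)$, $K_i=\lceil1/m_i\rceil$.
>
> 1. Round the records, and let $\nu_i\in\mathbb R^{\mathcal Z}$ be their empirical distribution.
> 2. Secretly draw $k\in\{0,\dots,K_i\}$ with probability proportional to $p^k$. Draw $k$ independent uniform triples $(a_l,b_l,b_l')\in\mathcal Z^3$, the *decoys*, and set
> $$w_i=\Big(1-\frac k{K_i}\Big)\nu_i+\sum_{l=1}^k\Big(\frac{e_{a_l}}{K_i}+m_i(e_{b_l}-e_{b_l'})\Big).\tag{7}$$
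> 3. Run (2) and (3) with $\ell^{w_i}$ in place of $\ell_i$ and with independent noise $\epsilon_i(t)\sim\mathcal N\big(0,(d+1)\alpha_i(t)^{-2}I\big)$.

With probability at least $1-p$ we have $k=0$, and the node uses its rounded data unchanged. The vector $w_i$ has at most $4B_i$ nonzero entries, so the grid is never stored.

**Theorem 4.2.** *Suppose $\eta_i(t)V_i\ge Cc_1\max\{2,m_i\}$ for all $i,t$. Then every subproblem (2) in Algorithm 2 is strongly convex, and the algorithm is $\beta$-differentially private if*

$$\beta\ge\max_i\Big\{\frac{5H}2\sum_{t=1}^Ts_i(t)^2\Big(\frac{\alpha_i(t)^2}{d+1}+4c_1^2\Big)\Big\}^{1/2}.\tag{8}$$

*For linearized updates, both the penalty condition and the term $4c_1^2$ can be dropped.*

For $p\ge e^{-d}$, the noise term in (8) is $O\big(\sqrt{\ln(7/\gamma)}\,\|x\|_2\big)$, however large $T$ is. Combining this with Theorem 3.1 gives an accuracy guarantee.

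**Corollary 4.1.** *Let $R(f)=\frac12\|f\|^2$, $B_i=B$ for all $i$, and $d/B\le\beta\le d/4$. On every connected graph, the parameters and horizon of Algorithm 2 can be chosen so that it is $\beta$-differentially private and, for every $i$,*

$$\mathbb EF(\hat f_i)-F^*\le c\,\frac{NC^2d^2}{\rho B^2\beta^2}\ln\frac{NB^2\beta^2}{d^2},$$

*where $c$ is an absolute constant. This holds for exact and for linearized updates.*

### 4.3 Lower bounds

**Theorem 4.3.** *Let $\mathscr L(u)=-u$, $R(f)=\frac12\|f\|^2$, $B_i=B$ for all $i$, and $d/(4B)\le\beta\le d/4$.*

*(i) Run (2) and (3) with any noise that satisfies, on every dataset, $\mathbb E\|\epsilon_i(t)\|^2\le d(d+1)/\alpha_i(t)^2$ and $\mathbb E[\epsilon_i(t)^T\epsilon_i(t')]=0$ for $t\ne t'$. If the result is $\beta$-differentially private, then*

$$\beta\ge\frac1{32}\max_i\Big(\sum_ts_i(t)^2\alpha_i(t)^2\Big)^{1/2}.$$

*(ii) Consider any $\beta$-differentially private protocol with finitely many rounds, in which the nodes have independent private randomness and the transcript contains all messages and public randomness. For every estimate $\hat f$ computed from the transcript, some dataset has*

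$$\mathbb EF(\hat f)-F^*\ge\frac{NC^2d^2}{256\rho B^2\beta^2}.$$

In this range of $\beta$ and for $T\le d+1$, part (i) shows that the one-block noise term of (5) is optimal up to an absolute constant, among uncorrelated noises of the same variance. Part (ii) shows that Corollary 4.1 is optimal up to its logarithm. Both statements concern the worst case over losses satisfying Assumption 1.

## 5. Numerical Comparison

We evaluate the bounds for the logistic loss ($c_1=1/4$) with $d=105$ and $\alpha_i(t)=3$, values taken from the experiments of ZKL. The penalty is constant and Algorithm 1 uses one block. Entries are in units of $\max_is_i(t)$. They are values of formulas, and no training experiment is reported.

| $T$ | ZKL bound (4) | Lower bound for PP (Prop. 2.1) | Theorem 4.1, exact | Theorem 4.1, linearized |
|---|---|---|---|---|
| 10 | 33.5 | 15 | 11.2 | 10.0 |
| 100 | 335 | 150 | 54.4 | 41.9 |
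| 1000 | 3350 | 1500 | 431.5 | 306.5 |

At $T=100$ the guarantee improves by a factor of six, with the same updates and noise covariance. In every row it is below the true privacy loss of PP.

Theorem 4.2 has larger constants. With $\gamma=10^{-2}$ and $p=10^{-3}$, and when its hypotheses hold, (8) becomes smaller than (5) at about $T=10^4$.

## 6. Discussion

### 6.1 Why the privacy is stronger

The gradient of one record's loss is always a multiple of the same vector $z$. Its effect on all $T$ iterations is therefore a $d\times T$ matrix of rank one, although the iterates are chosen adaptively. Independent noise pays for each column separately, while Lemma 4.1 pays once for the matrix.

Algorithm 2 uses the further fact that a record and the transcript together determine every column. A decoy can imitate a greatly magnified change of one record. Convexity of the log-likelihood, up to a quadratic term, then controls the unmagnified change. Unlimited negative weights would make (2) nonconvex. The factor $1-k/K_i$ avoids this by removing the data as decoys are added, so that $K_i$ decoys suffice.

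### 6.2 Comparison with other work

Calibrating one joint noise law to a whole sensitivity set is the idea of the $K$-norm mechanism of Hardt and Talwar (2010), which gives square-root error for a fixed batch of linear queries. Noise calibrated to the nuclear norm was used for covariance release by d'Orsi and Novikov (2025). Gaussian–Wishart mixtures are known as matrix-variate Laplace laws (Kozubowski et al., 2023). Here the degrees of freedom are chosen so that two determinants cancel, and the law is applied across adaptive iterations.

Fitzsimons (2026) obtained the square-root rate for pure private release of a given family of queries, and Zou (2026) studies that problem by randomizing the input. Algorithm 2 also randomizes its input. Its broadcasts, however, are solutions of optimization problems, with data-dependent Jacobians and a convexity constraint.

Our change of variables follows Chaudhuri et al. (2011) and ZKL. The rank-one determinant estimate is standard (Kifer et al., 2012). Theorem 4.3 applies known information arguments (McGregor et al., 2010; Duchi and Rogers, 2019), and its role is to calibrate the upper bounds.

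### 6.3 Limitations

Theorem 4.2 needs rounded records and, for exact updates, larger penalties than ZKL require. Its curvature term carries a factor $\sqrt H$, so it improves on (5) only for long runs. Corollary 4.1 does not optimize the number of iterations, and we do not know whether its logarithm is necessary.

## 7. Conclusions

The additive privacy loss of penalty perturbation comes from the independence of its noise. One secret Gaussian matrix per node reduces the noise term by a factor of order $\min\{\sqrt T,\sqrt d\}$ for constant parameters, under the original assumptions. A rare reweighting of the data gives square-root growth of the whole bound over longer runs. Both guarantees are pure and cover every message.

# Supplementary Materials

## A. Density of the Transcript and Proof of Proposition 2.1

Condition on the initial points, which do not depend on the data. Suppose node $i$ uses the loss $\ell^w$ for a finitely supported weight vector $w$. For PP and Algorithm 1, $w$ is the empirical distribution of its records. Put

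$$h_t=\frac C{2\eta_i(t)V_i}=\frac{B_is_i(t)}2.$$

With $f=f_i(t)$, the optimality condition of (2) reads $\epsilon_i(t)=\Phi_t(w)$, where

$$\Phi_t(w)=-f-h_t\sum_zw_z\mathscr L'(f^Tz)z-\frac{\rho\nabla R(f)}{2N\eta_i(t)V_i}+r_t\tag{9}$$

and $r_t$ is a function of the earlier broadcasts alone. The derivative of $-\Phi_t(w)$ in $f$ is

$$J_t(w)=I+h_t\sum_zw_z\mathscr L''(f^Tz)zz^T+\frac{\rho\nabla^2R(f)}{2N\eta_i(t)V_i}.$$

Suppose $J_t(w)\succeq I/2$ for all $f$, which always holds when $w\ge0$. Then $f\mapsto-\Phi_t(w)$ is the gradient of a strongly convex function, and it is a locally Lipschitz bijection of $\mathbb R^d$.

Let $q_i$ be the joint density of node $i$'s noise sequence. These sequences are independent across nodes. Changing variables one iteration at a time shows that the transcript has density $\prod_iP_i(w_i)$, where

$$P_i(w)=q_i\big(\Phi_1(w),\dots,\Phi_T(w)\big)\prod_{t=1}^T\det J_t(w).\tag{10}$$

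For linearized updates, $\mathscr L'$ in (9) is evaluated at $f_i(t-1)^Tz$ and the $\mathscr L''$ term of $J_t$ is absent. In that case (10) holds for every $w$.

At a fixed transcript, changing a record of node $i$ affects only the factor $P_i$.

**Proof of Proposition 2.1.** Replace a record $z$ of node $i$, with $\|z\|=1$, by $-z$. The logistic loss satisfies $\mathscr L(u)-\mathscr L(-u)=-u$. Hence $J_t$ is unchanged, and $\Phi_t$ is shifted by a vector of norm $s_i(t)/2$.

Take a transcript produced by $\epsilon_i(1)=\dots=\epsilon_i(T)=0$ under the first dataset. There the density ratio equals $\exp\big(\frac12\sum_ts_i(t)\alpha_i(t)\big)$. Both densities are positive and continuous, so $e^\beta$ is at least this ratio. ∎

## B. Proof of Theorem 3.1

Write $\eta_t=\eta_0+\kappa t$. Let $L_\pm=D\pm A$, where $D$ and $A$ are the degree and adjacency matrices, and put $\|X\|_\pm^2=\langle X,L_\pm X\rangle$. Both $L_+$ and $L_-$ are positive semidefinite.

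Let $g_i(t)$ be $\nabla\ell_i(f_i(t))$ for exact updates and $\nabla\ell_i(f_i(t-1))$ for linearized ones. In both cases $\|g_i(t)\|\le C$. Stack $f_i(t)$, $g_i(t)$ and $\xi_i(t)$ as the rows of $X_t$, $G_t$ and $\Xi_t$. Put $Y_t=\sum_{l\le t}X_l$ and $\Delta_t=X_t-X_{t-1}$. Then (2) and (3) give

$$G_t+\frac\rho NX_t+\theta L_-Y_t+(\eta_t-\theta)L_-X_t+\eta_tL_+\Delta_t+\Xi_t=0.\tag{11}$$

Since $G_t$ is bounded, induction shows that the iterates have finite second moments.

**Step 1: disagreement between nodes.** Take the inner product of (11) with $X_t$ and sum over $t\le n$, where $n\le T$. Since $X_0=Y_0=0$,

$$\sum_{t\le n}\langle L_-Y_t,X_t\rangle\ge\frac12\|Y_n\|_-^2\ge0,$$

$$\sum_{t\le n}\eta_t\langle L_+\Delta_t,X_t\rangle\ge\sum_{t\le n}\Big(\frac{\eta_t}2\|\Delta_t\|_+^2-\frac\kappa2\|X_t\|_+^2\Big).$$

Split $X$ into its row average and the remainder. Using $\mathbf 1^TL_+\mathbf 1=2V$ and $L_+\preceq2D\preceq VI$, we get

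$$\frac\kappa2\|X\|_+^2\le\frac\kappa2\Big(\frac{4V}N\|X\|^2+\frac{2V}\chi\|X\|_-^2\Big)=\frac\rho{2N}\|X\|^2+\frac\rho{4\chi}\|X\|_-^2.$$

We also have

$$\langle G_t,X_t\rangle+\frac\rho{2N}\|X_t\|^2\ge-\frac{N^2C^2}{2\rho},\qquad\eta_t-\theta-\frac\rho{4\chi}\ge\frac{\eta_t}2,\qquad\mathbb E\langle\Xi_t,X_{t-1}\rangle=0.$$

Hence $\mathcal E_n=\sum_{t\le n}\eta_t\mathbb E(\|X_t\|_-^2+\|\Delta_t\|_+^2)$ satisfies

$$\frac12\mathcal E_n\le\frac{nN^2C^2}{2\rho}+\sum_{t\le n}\mathbb E|\langle\Xi_t,\Delta_t\rangle|.$$

Since $L_++L_-\succeq2I$,

$$2\|\Delta_t\|^2\le\|\Delta_t\|_+^2+2\|X_t\|_-^2+2\|X_{t-1}\|_-^2.$$

Together with $\eta_t\le2\eta_{t-1}$ for $t\ge2$, this gives $\sum_{t\le n}\eta_t\mathbb E\|\Delta_t\|^2\le3\mathcal E_n$. Now apply $|\langle\Xi_t,\Delta_t\rangle|\le\eta_t\|\Delta_t\|^2/12+3\|\Xi_t\|^2/\eta_t$ to obtain

$$\frac14\mathcal E_n\le\frac{nN^2C^2}{2\rho}+\frac{6v\sqrt{nT}}\kappa=O(\sqrt{nT}).$$

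Let $u_t=V^{-1}\sum_iV_if_i(t)$ and $\delta_t=\max_i\|f_i(t)-u_t\|$. Then $\delta_t^2\le4\|X_t\|_-^2/\chi$, so $\sum_{t\le n}t\,\mathbb E\delta_t^2=O(\sqrt{nT})$ for every $n\le T$. Summing over dyadic ranges of $t$ gives the first estimate below, and Cauchy–Schwarz gives the second:

$$\sum_{t\le T}\mathbb E\delta_t^2=O(\sqrt T),\qquad\sum_{t\le T}\mathbb E\delta_t=O(\sqrt{T\ln T}).\tag{12}$$

**Step 2: the weighted average.** Put $\xi_t=\sum_i\xi_i(t)$ and $\psi_t=\sum_i\big(g_i(t)+\frac\rho Nf_i(t)\big)$. Adding the rows of (11) yields

$$\psi_t+\xi_t+2V\eta_t(u_t-u_{t-1})=0.$$

With $d_t=u_t-f^*$, it follows that

$$\langle\psi_t+\xi_t,d_t\rangle=V\eta_t\big(\|d_{t-1}\|^2-\|d_t\|^2-\|u_t-u_{t-1}\|^2\big).\tag{13}$$

If $g_i(t)=\nabla\ell_i(y)$, convexity and the Lipschitz bound give

$$\langle g_i(t),d_t\rangle\ge\ell_i(u_t)-\ell_i(f^*)-2C\|u_t-y\|.$$

For either update, $\|u_t-y\|\le\delta_t+\delta_{t-1}+\|u_t-u_{t-1}\|$. The unweighted mean $\bar f_t$ of the $f_i(t)$ is within $\delta_t$ of $u_t$, so

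$$\rho\langle\bar f_t,d_t\rangle\ge\frac\rho2\big(\|u_t\|^2-\|f^*\|^2\big)+\frac\rho4\|d_t\|^2-\rho\delta_t^2.$$

Insert these bounds into (13). Use $\mathbb E\langle\xi_t,d_{t-1}\rangle=0$ and

$$(\|\xi_t\|+2NC)\|u_t-u_{t-1}\|-V\eta_t\|u_t-u_{t-1}\|^2\le\frac{2(\|\xi_t\|^2+4N^2C^2)}{\rho t}.$$

The result is

$$\begin{aligned}\mathbb EF(u_t)-F^*\le\mathbb E\Big[&V\eta_t\big(\|d_{t-1}\|^2-\|d_t\|^2\big)-\frac\rho4\|d_t\|^2+\frac{2(\|\xi_t\|^2+4N^2C^2)}{\rho t}\\&+2NC(\delta_t+\delta_{t-1})+\rho\delta_t^2\Big].\end{aligned}$$

Because $V\kappa=\rho/4$, the terms containing $d_t$ sum to at most $V\eta_1\|f^*\|^2$, and $\|f^*\|\le NC/\rho$. Assumption 3 gives $\mathbb E\|\xi_t\|^2\le v\sqrt{tT}$. By (12) and convexity, $\bar u=\frac1T\sum_tu_t$ satisfies

$$\mathbb EF(\bar u)-F^*\le\frac{4v}\rho+O\Big(\sqrt{\frac{\ln T}T}\Big).$$

**Step 3: the local outputs.** Outside the ball of radius $NC/\rho$, $F$ is nondecreasing along rays from the origin. Projection onto the ball therefore does not increase $F$. Inside the ball, $F$ is $2NC$-Lipschitz. Since projection is nonexpansive,

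$$F(\hat f_i)\le F(\bar u)+\frac{2NC}T\sum_t\delta_t.$$

Applying (12) completes the proof. ∎

## C. Proofs of Lemma 4.1 and Theorem 4.1

**Proof of Lemma 4.1.** The matrix $W=GG^T$ has the Wishart density on $W\succ0$, which is proportional to

$$(\det W)^{(r-d-1)/2}e^{-\operatorname{tr}W/2}=(\det W)^{n/2}e^{-\operatorname{tr}W/2}.$$

Given $W$, the $n$ columns of $GG'$ are independent $\mathcal N(0,W)$. Their joint density contains the factor $(\det W)^{-n/2}$. The determinants cancel, so for a constant $c_{d,n}>0$,

$$q(E)=c_{d,n}\int_{W\succ0}\exp\Big(-\frac12\operatorname{tr}W-\frac12\sum_{t=1}^nE_t^TW^{-1}E_t\Big)\,dW,\tag{14}$$

where $E_t$ is column $t$ of $E$. The integral is finite and positive. For each column,

$$\begin{aligned}(E_t+y_tu)^T(W+uu^T)^{-1}(E_t+y_tu)&=\max_{x\in\mathbb R^d}\big\{2x^TE_t-x^TWx+2y_tu^Tx-(u^Tx)^2\big\}\\&\le E_t^TW^{-1}E_t+y_t^2.\end{aligned}$$

In the integral (14) for $q(E+uy^T)$, restrict the domain to the translated cone $\{W+uu^T:W\succ0\}$. Translation preserves $dW$, so

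$$q(E+uy^T)\ge\exp\Big(-\frac{\|u\|^2+\|y\|^2}2\Big)q(E).$$

If $uy^T\ne0$, rescale $u$ and $y$ to have equal norms without changing $uy^T$. This gives the claim. The case $uy^T=0$ is trivial. ∎

**Proof of Theorem 4.1.** Let a record $z$ of node $i$ be replaced by $\hat z$, changing its empirical distribution from $w$ to $\hat w$. Fix a transcript. We bound the two factors of (10) separately.

*Noise factor.* For a block $I$, let $E_I(w)$ be the matrix with columns $\omega_I\alpha_i(t)\Phi_t(w)$, $t\in I$. Up to a data-independent constant, the noise factor is $\prod_Iq_I(E_I(w))$.

If $|I|\ge2$, then $q_I$ is the density in Lemma 4.1 with $n=|I|$. If $|I|=1$, then $q_I(E)\propto e^{-\|E\|}$, which satisfies the same inequality by the triangle inequality.

By (9), $E_I(\hat w)=E_I(w)+zy^T-\hat z\hat y^T$, where

$$y_t=\tfrac12\omega_I\alpha_i(t)s_i(t)\mathscr L'(f_i(t)^Tz)$$

and $\hat y$ is defined in the same way from $\hat z$. Both $\|y\|$ and $\|\hat y\|$ are at most $\frac12\omega_I\big(\sum_{t\in I}s_i(t)^2\alpha_i(t)^2\big)^{1/2}$. Two applications of the lemma give

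$$\ln\frac{q_I(E_I(w))}{q_I(E_I(\hat w))}\le\omega_I\Big(\sum_{t\in I}s_i(t)^2\alpha_i(t)^2\Big)^{1/2}.$$

The same calculation holds for linearized updates, with $f_i(t-1)$ inside $\mathscr L'$.

*Determinants.* Let $J_t^0\succeq I$ be $J_t(w)$ with the term of the replaced record deleted. Then $J_t(\hat w)\succeq J_t^0$, and the matrix determinant lemma gives

$$\frac{\det J_t(w)}{\det J_t(\hat w)}\le1+\frac{s_i(t)}2\mathscr L''(f_i(t)^Tz)\,z^T(J_t^0)^{-1}z\le e^{c_1s_i(t)/2}.$$

For linearized updates this ratio is 1. Multiplying over blocks and iterations bounds the density ratio by $e^\beta$ at every transcript. This proves (5).

*Choice of partition.* Sort the entries of $x$ in decreasing order and cut the list into blocks $I_1,I_2,\dots$ of size $d+1$, the last possibly smaller. Then $\omega_{I_k}\le\sqrt2$ for all $k$. Every entry in $I_{k+1}$ is at most the average entry in $I_k$, so

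$$\|x_{I_{k+1}}\|_2\le\frac{\|x_{I_k}\|_1}{\sqrt{d+1}}.$$

Summing over $k$ and adding $\|x_{I_1}\|_2\le\|x\|_2$ proves (6). ∎

## D. Proofs of Theorem 4.2 and Corollary 4.1

Let $Q=|\mathcal Z|$. The cubes of side $\gamma/\sqrt d$ centered at the points of $\mathcal Z$ have disjoint interiors and lie in the ball of radius $3/2$. The unit ball has volume at most $(2\pi e/d)^{d/2}$, so $Q\le(7/\gamma)^d$. Thus $U=Q^3/p$ satisfies $1+\ln U\le H$.

**Proof of Theorem 4.2.** Fix a transcript and the node whose record changes, and drop the index $i$. The decoys are independent across nodes. By (10), it suffices to compare the expectations of $P(w)$ over this node's decoys under the two datasets.

**Step 1: a convexity property.** Every vector (7) lies in the convex set

$$\Omega=\Big\{w:\sum_z\max(-w_z,0)\le Km\Big\}.$$

We have $1\le Km\le\max\{2,m\}$. On $\Omega$, the penalty condition gives

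$$J_t(w)\succeq(1-h_tc_1Km)I\succeq I/2.$$

So (2) is strongly convex and (10) applies. Define the positive semidefinite quadratic form

$$\Gamma(y)=\sum_th_t^2\Big[\frac{\alpha(t)^2}{d+1}\Big\|\sum_zy_z\mathscr L'(f(t)^Tz)z\Big\|^2+4\Big\|\sum_zy_z\mathscr L''(f(t)^Tz)zz^T\Big\|^2\Big].$$

For every $z\in\mathcal Z$,

$$\Gamma(e_z)\le\Psi:=\sum_th_t^2\Big(\frac{\alpha(t)^2}{d+1}+4c_1^2\Big),$$

and (8) implies $10H\Psi\le\beta^2B^2$.

Both $\Phi_t$ and $J_t$ are affine in $w$. In direction $y$, the second derivative of the Gaussian part of $\ln P$ is minus the first part of $\Gamma(y)$. If $\dot J_t$ is the derivative of $J_t$ in direction $y$, the second derivative of $\ln\det J_t$ is

$$-\|J_t^{-1/2}\dot J_tJ_t^{-1/2}\|^2\ge-4\|\dot J_t\|^2.$$

Therefore $\ln P+\frac12\Gamma$ is convex on $\Omega$. Let $\mathbf w$ be a finitely valued random vector in $\Omega$, and let $w^0$ be any fixed vector. Jensen's inequality, together with $\mathbb E\Gamma(\mathbf w)-\Gamma(\mathbb E\mathbf w)\le\mathbb E\Gamma(\mathbf w-w^0)$, gives

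$$\ln P(\mathbb E\mathbf w)\le\mathbb E\ln P(\mathbf w)+\tfrac12\mathbb E\Gamma(\mathbf w-w^0).\tag{15}$$

For linearized updates, $J_t$ does not depend on $w$. In that case we use $f(t-1)$ in $\Gamma$ and omit its second part, and no penalty condition is needed.

**Step 2: adding one decoy.** A list $S$ of $k\le K$ triples has probability $\pi(S)\propto U^{-k}$. Let $w(S)$ be the vector (7) formed from $S$ and the empirical distribution $\nu$. Let $\hat w(S)$ be the vector formed from $S$ and the neighboring distribution $\hat\nu=\nu+(e_b-e_{b'})/B$.

For $k<K$, let $S_a$ be $S$ with the triple $(a,b,b')$ appended. Then $\pi(S_a)=\pi(S)/U$, and

$$w(S_a)-w(S)=\frac{e_a-\nu}K+m(e_b-e_{b'}).$$

Put $\tau_k=(1-k/K)/(mB)$, so that $0\le\tau_k\le\tau_0=\beta/(2H)\le1$. Let $\mathbf w$ equal $w(S)$ with probability $1-\tau_k$, and $w(S_a)$ with probability $\tau_k\nu_a$ for each $a\in\mathcal Z$. Since $\sum_a\nu_a(e_a-\nu)=0$,

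$$\mathbb E\mathbf w=w(S)+\tau_km(e_b-e_{b'})=\hat w(S),$$

$$\mathbb E\Gamma(\mathbf w-w(S))\le\tau_k\Big(\frac\Psi{K^2}+4m^2\Psi\Big)\le5\tau_0m^2\Psi.$$

Concavity of the logarithm gives

$$\mathbb E\ln P(\mathbf w)\le\tau_k\ln U+\ln\Big[(1-\tau_k)P(w(S))+\tau_k\sum_a\nu_a\frac{P(w(S_a))}U\Big].$$

Put $\beta'=\tau_0(\ln U+\frac52m^2\Psi)$. Applying (15), exponentiating and multiplying by $\pi(S)$, we obtain

$$\pi(S)P(\hat w(S))\le e^{\beta'}\Big[\pi(S)P(w(S))+\tau_0\sum_a\nu_a\pi(S_a)P(w(S_a))\Big].\tag{16}$$

If $k=K$, then $\hat w(S)=w(S)$, so (16) holds with the sum omitted.

**Step 3: summation.** Sum (16) over all lists $S$. A given list equals $S_a$ for at most one pair $(S,a)$, and $\nu_a\le1$. Hence

$$\sum_S\pi(S)P(\hat w(S))\le e^{\beta'}(1+\tau_0)\sum_S\pi(S)P(w(S)).$$

The logarithm of the factor $e^{\beta'}(1+\tau_0)$ is at most

$$\tau_0H+\frac52\tau_0m^2\Psi=\frac\beta2+\frac{5H\Psi}{\beta B^2}\le\beta.$$

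This holds for every transcript and every ordered pair of neighboring datasets. ∎

**Proof of Corollary 4.1.** Take $\gamma=d^2/(NB^2\beta^2)$ and $p=\gamma^2$. Then $\gamma\le1/N\le1/2$, so $Np\le\gamma$ and $H=O(d\ln(1/\gamma))$. Also $\beta\le2H$.

Use the initial points and penalties of Theorem 3.1. Choose $\alpha_i(t)$ so that

$$\mathbb E\|\xi_i(t)\|^2=\frac vN\sqrt{tT},\qquad v=\frac{40NHdC^2}{\beta^2B^2}.$$

Then

$$\Psi\le\sum_t\frac{NC^2d}{v\sqrt{tT}}+\sum_t\frac{C^2c_1^2}{(\eta_0+\kappa t)^2}\le\frac{\beta^2B^2}{20H}+\frac{C^2c_1^2}{\kappa\eta_0}.$$

Choose $\eta_0$, independently of $T$, so large that the last term is at most $\beta^2B^2/(20H)$ and the penalty conditions of Theorems 3.1 and 4.2 hold. The algorithm is then $\beta$-differentially private for every $T$.

With probability at least $1-Np$, no node draws a decoy. This event is independent of the Gaussian noise. Conditionally on it, Theorem 3.1 applies to the rounded data.

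The ball of radius $NC/\rho$ contains the outputs and the minimizers for both the original and the rounded data. On this ball, rounding changes $F$ by at most $\gamma N^2C^2/\rho$, and $F-F^*\le2N^2C^2/\rho$. Consequently,

$$\mathbb EF(\hat f_i)-F^*\le\frac{160NHdC^2}{\rho B^2\beta^2}+\frac{2(\gamma+Np)N^2C^2}\rho+O\Big(\sqrt{\frac{\ln T}T}\Big).$$

The second term is at most $4NC^2d^2/(\rho B^2\beta^2)$. Taking $T$ large enough that the last term obeys the same bound proves the claim. ∎

## E. Proof of Theorem 4.3

Let $M=\lfloor d/(4\beta)\rfloor$, so that $d/(8\beta)\le M\le B$. Draw $\zeta_1,\dots,\zeta_N$ independently and uniformly from $\{-1,1\}^d$. Give node $i$ a dataset with $M$ copies of $\zeta_i/\sqrt d$ and $B-M$ zero vectors. Its mean record is $\bar z_i=M\zeta_i/(B\sqrt d)$.

Changing $\zeta_i$ changes at most $M$ records. By Definition 2.1, the posterior law of $\zeta_i$ given the transcript is almost surely at most $e^{M\beta}$ times the uniform law. Its relative entropy with respect to the uniform law is therefore at most $M\beta\le d/4$.

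This relative entropy is at least the sum of the relative entropies of the coordinates. By Pinsker's inequality, it is therefore at least half the squared norm of the posterior mean. The posterior covariance of $\zeta_i$ thus has trace at least $d/2$, and

$$\operatorname{tr}\operatorname{Cov}(\bar z_i\mid\text{transcript})\ge\frac{M^2}{2B^2}\ge\frac{d^2}{128B^2\beta^2}.\tag{17}$$

(i) Since $\mathscr L'=-1$, equation (9) shows that the transcript determines $\bar z_i-\epsilon_i(t)/h_t$ for every $t$. Average these vectors with weights proportional to $h_t^2\alpha_i(t)^2$. The resulting estimate of $\bar z_i$ has mean squared error at most

$$\frac{d(d+1)}{\sum_th_t^2\alpha_i(t)^2}\le\frac{8d^2}{B^2\sum_ts_i(t)^2\alpha_i(t)^2}.$$

Comparison with (17) proves the claim.

(ii) Each message depends only on its sender's data and private randomness, the public randomness, and the earlier messages. The likelihood of a transcript is therefore a product with one factor for each $\zeta_i$. It follows that the $\zeta_i$ remain independent given the transcript.

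Here $f^*=\frac C\rho\sum_i\bar z_i$ and $F(\hat f)-F^*=\frac\rho2\|\hat f-f^*\|^2$. By (17), averaging over the random dataset,

$$\mathbb E\big[F(\hat f)-F^*\big]\ge\frac{C^2}{2\rho}\cdot\frac{Nd^2}{128B^2\beta^2}.$$

At least one dataset in the support attains this value or more. ∎
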